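# On the weakest strict constraint qualification for the Scaled-PAKKT condition: a simpler proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns continuously differentiable nonlinear programs with an additional closed convex constraint set. Andreani, Haeser, Schuverdt, Secchin and Silva determined when the scaled positive approximate KKT (Scaled-PAKKT) condition at a feasible point implies the KKT conditions for every objective. This happens exactly when the point is quasi-normal or its KKT cone is the whole space. We give a simpler, self-contained proof of both directions. It uses compactness once, and it obtains boundedness of the multipliers as a by-product instead of a prerequisite. We also prove directly that feasible accumulation points of the safeguarded augmented Lagrangian method are Scaled-PAKKT points.

**Keywords:** Nonlinear optimization, Sequential optimality conditions, Quasi-normality, Augmented Lagrangian methods.

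## 1 Introduction

We study the problem

$$
\text{Minimize } f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\quad x\in X. \tag{NLP}
$$

Throughout, $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$, and $X\neq\emptyset$ is closed and convex. The Euclidean projection $P_X$ is nonexpansive, and it describes the normal cone at each $x\in X$:

$$
z\in N_X(x)\iff P_X(x+z)=x. \tag{1}
$$

Collect the constraints in $c=(h,g)$ and their multipliers in $y=(\lambda,\mu)\in Y:=\mathbb R^m\times\mathbb R^p_+$. The *KKT cone* at a feasible point $x^*$ is

$$
C(x^*):=\{\nabla c(x^*)y \mid y\in Y,\ \mu_j=0 \text{ whenever } g_j(x^*)<0\}+N_X(x^*). \tag{2}
$$

**Definition 1.** A feasible $x^*$ is a *Karush-Kuhn-Tucker (KKT) point* if $-\nabla f(x^*)\in C(x^*)$.

Sequential optimality conditions, such as approximate KKT (AKKT) [3] and positive approximate KKT (PAKKT) [2], describe the limits of iterative methods. A *strict constraint qualification* for such a condition is a property of the constraints under which the condition implies KKT. Many solvers divide the gradient of the Lagrangian by the size of the multipliers, which leads to scaled conditions. The weakest strict constraint qualification for Scaled-AKKT was found in [7]. For Scaled-PAKKT, Andreani, Haeser, Schuverdt, Secchin and Silva [6, Theorem 2] proved that it is

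$$
x^* \text{ is quasi-normal}\quad\text{or}\quad C(x^*)=\mathbb R^n. \tag{3}
$$

Their proof, the only one we know, first bounds the multipliers by contradiction and then passes to the limit a second time. Bounding the multipliers first is the usual route in this area; see [1, 2, 12]. Later work obtains bounded multipliers for the augmented Lagrangian method under weaker assumptions [4, 5]. Those results concern the iterates of that method, whereas (3) concerns all Scaled-PAKKT sequences.

We organize the proof around one question: is $x^*$ quasi-normal? If it is, a single limit produces a KKT multiplier. If it is not, the Scaled-PAKKT condition holds for every objective, and (3) can be read off from Definition 1.

The ingredients are known. Normalizing the multipliers together with the coefficient of the objective is classical in proofs of the Fritz-John conditions [8, 13, 14]. The multipliers $ky$ used below come from [6]. The closest antecedent is the discussion ending Section 2 of [6], which, after the theorem has been proved, relates Scaled-PAKKT to the enhanced Fritz-John conditions for $X=\mathbb R^n$. Our contribution is to make this viewpoint carry the whole proof, for general $X$.

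Section 2 proves the theorem. Section 3 treats the augmented Lagrangian method and is not needed for Section 2. Section 4 concludes.

**Notation.** The columns of $\nabla c(x)$ are the gradients $\nabla c_i(x)$. Minima of vectors and positive parts $z_+$ are taken componentwise. The Euclidean and supremum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

## 2 The Scaled-PAKKT condition and quasi-normality

Consider the continuous map

$$
R(x,\nu,y):=P_X\big(x-\nu\nabla f(x)-\nabla c(x)y\big)-x .
$$

By (1), for $x^*\in X$,

$$
R(x^*,\nu,y)=0\iff -\nu\nabla f(x^*)-\nabla c(x^*)y\in N_X(x^*). \tag{4}
$$

The next two definitions are Definitions 3 and 4 of [6] in this notation.

**Definition 2.** A feasible $x^*$ is a *Scaled-PAKKT point* if there are $x^k\in X$ with $x^k\to x^*$, and $y^k=(\lambda^k,\mu^k)\in Y$, such that, with $\delta_k:=\|(1,y^k)\|_\infty$,

$$
R\big(x^k,\,1/\delta_k,\,y^k/\delta_k\big)\to0, \tag{5a}
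$$

$$
\min\{-g(x^k),\mu^k\}\to0, \tag{5b}
$$

and, in case $\{y^k\}$ is unbounded, for each $i$,

$$
\lim_k |y_i^k|/\delta_k>0\ \Longrightarrow\ y_i^kc_i(x^k)>0\ \text{ for all }k. \tag{5c}
$$

We call $\{x^k\}$ a *Scaled-PAKKT sequence* with *dual sequence* $\{y^k\}$. Replacing (5a) by $R(x^k,1,y^k)\to0$ defines *PAKKT* points and sequences.

In (5c) one may either require the limits to exist or read them as upper limits. All our proofs hold under both conventions; see also Remark 1.

**Definition 3** ([8, 13])**.** A feasible $x^*$ is *quasi-normal* unless there are $y\in Y\setminus\{0\}$ and $x^k\in X$, with $x^k\to x^*$, such that

$$
-\nabla c(x^*)y\in N_X(x^*)\qquad\text{and}\qquad y_ic_i(x^k)>0\ \text{ for all } k \text{ and all } i \text{ with } y_i\ne0. \tag{6}
$$

**Theorem 1.** *Let $x^*$ be feasible for (NLP).*

*(a) If $x^*$ is a quasi-normal Scaled-PAKKT point, then it is a KKT point, and every associated dual sequence is bounded.*

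*(b) If $x^*$ is not quasi-normal, then it is a Scaled-PAKKT point for every $C^1$ objective $f$.*

*Proof.* (a) Take sequences as in Definition 2. Along a subsequence, the unit vectors $(1,y^k)/\delta_k$ converge to a unit vector $(\nu,y)$ with $\nu=\liminf_k 1/\delta_k$ and $y=(\lambda,\mu)\in Y$. By (5a), $R(x^*,\nu,y)=0$. If $g_j(x^*)<0$, then (5b) gives $\mu_j^k\to0$, so $\mu_j=0$.

Suppose $\nu=0$. Then $y\neq0$ and $\{y^k\}$ is unbounded. If $y_i\ne0$, then $c_i(x^k)$ has the sign of $y_i^k$ by (5c), and far enough along the subsequence this is the sign of $y_i$. Together with (4) this gives (6), contrary to quasi-normality.

Hence $\nu>0$, which says that $\{y^k\}$ is bounded. Dividing the inclusion in (4) by $\nu$ gives $-\nabla f(x^*)\in C(x^*)$.

(b) Take $y=(\lambda,\mu)$ and $\{x^k\}_{k\ge1}$ as in (6), rescale $y$ so that $\|y\|_\infty=1$, and put $y^k:=ky$. Then $\delta_k=k$, and (5c) is the sign condition in (6). For any $f$,

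$$
R(x^k,1/k,y)\to R(x^*,0,y)=0
\qquad\text{and}\qquad
\min\{-g(x^k),k\mu\}=-\big(g(x^k)\big)_+\to0 .
$$

The last equality holds because, for each $j$, either $\mu_j=0$ or $g_j(x^k)>0$. These two limits are (5a) and (5b). $\square$

The main theorem of [6] follows at once.

**Theorem 2** ([6, Theorem 2])**.** *For a feasible point $x^*$ of (NLP), the following are equivalent:*

*(i) for every $C^1$ objective $f$, if $x^*$ is a Scaled-PAKKT point then it is a KKT point;*

*(ii) $x^*$ is quasi-normal or $C(x^*)=\mathbb R^n$.*

*Proof.* If $x^*$ is quasi-normal, both statements hold, by Theorem 1(a). Otherwise, by Theorem 1(b), statement (i) says that $-\nabla f(x^*)\in C(x^*)$ for every $f$. Every vector is the gradient of a linear function, so this means $C(x^*)=\mathbb R^n$. $\square$

We compare this with the proof in [6]. There, sufficiency takes three steps: the case $C(x^*)=\mathbb R^n$, a preliminary boundedness theorem, and a second passage to the limit with bounded multipliers, which is left to the reader. Here the first step disappears. The other two become a single limit, because the coordinate $\nu$ is retained, and the boundedness theorem [6, Theorem 1] is just the inequality $\nu>0$. For necessity, [6] selects a vector outside the cone, translates that property into projection form, and builds a counterexample around it. Since Theorem 1(b) holds for all objectives, only the choice $y^k=ky$ is needed from that construction.

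Theorem 1 also identifies the condition completely. A KKT point satisfies Definition 2 with constant sequences, by (4). Therefore *a feasible point is Scaled-PAKKT if and only if it is KKT or fails to be quasi-normal.*

**Remark 1.** A convention on the limits in (5c) is implicit in [6] too, since a nonexistent limit cannot be allowed to make the implication vacuous. Take $X=\mathbb R$, $f(x)=x$, $h_1=h_2\equiv0$ and $x^k=0$, and let $y^k$ alternate between $(k,0)$ and $(0,k)$. Then (5a) holds and neither limit in (5c) exists, yet the origin is quasi-normal and not KKT.

## 3 The safeguarded PHR augmented Lagrangian method

The method of [6, 10] uses the Powell-Hestenes-Rockafellar (PHR) function

$$
L_{\rho,\bar y}(x):=f(x)+\frac\rho2\left[\Big\|h(x)+\frac{\bar\lambda}\rho\Big\|_2^2+\Big\|\Big(g(x)+\frac{\bar\mu}\rho\Big)_+\Big\|_2^2\right],\qquad \bar y=(\bar\lambda,\bar\mu).
$$

The scaled and non-scaled versions in [6] differ only in the stopping test. We consider runs that never stop, so we omit that test.

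**Algorithm 1.** Fix a box $B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, constants $0<\tau<1<\gamma$, and tolerances $0\le\varepsilon_k\to0$. Start from $x^0\in X$, $\bar y^0\in B$ and $\rho_0>0$. For $k=0,1,\dots$ perform the following steps.

*Step 1 (Subproblem).* Find $x^{k+1}\in X$ with

$$
\big\|P_X\big(x^{k+1}-\nabla L_{\rho_k,\bar y^k}(x^{k+1})\big)-x^{k+1}\big\|_\infty\le\varepsilon_k .
$$

*Step 2 (Multipliers).* Set

$$
y^{k+1}:=\big(\bar\lambda^k+\rho_kh(x^{k+1}),\ (\bar\mu^k+\rho_kg(x^{k+1}))_+\big),\qquad \bar y^{k+1}:=P_B(y^{k+1}).
$$

*Step 3 (Penalty).* Let

$$
V_k:=\max\big\{\|h(x^{k+1})\|_\infty,\ \|\min\{-g(x^{k+1}),\bar\mu^k/\rho_k\}\|_\infty\big\}.
$$

Keep $\rho_{k+1}=\rho_k$ when $k>0$ and $V_k\le\tau V_{k-1}$, and put $\rho_{k+1}=\gamma\rho_k$ otherwise.

The next result is [6, Theorem 3], with a passage to a subsequence made explicit (see Remark 2). For unbounded multipliers, the proof in [6] refers to [2, Theorem 4.1]. The proof below is self-contained and rests on three estimates that hold at every iteration.

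**Theorem 3.** *Suppose that Algorithm 1 generates an infinite sequence and that $\lim_{k\in K}x^k=x^*$ is feasible. Then, for some infinite $K'\subset K$, the sequence $\{x^k\}_{k\in K'}$ is both PAKKT and Scaled-PAKKT, with dual sequence $\{y^k\}_{k\in K'}$. If $x^*$ is also quasi-normal, then it is a KKT point and the multipliers $y^k$ are bounded along all of $K$.*

*Proof.* We may assume $0\notin K$. Let $M:=\max_{\bar y\in B}\|\bar y\|_\infty$. By Step 2,

$$
y_i^{k+1}\ne0\ \Longrightarrow\ \rho_k\,c_i(x^{k+1})=y_i^{k+1}-\bar y_i^k. \tag{7}
$$

*Signs.* It follows from (7) that

$$
|y_i^{k+1}|>M\ \Longrightarrow\ y_i^{k+1}c_i(x^{k+1})>0. \tag{8}
$$

*Complementarity.* If $\mu_j^{k+1}>0$, then (7) gives $-g_j(x^{k+1})<\bar\mu_j^k/\rho_k$. By the definitions of $V_k$ and $M$,

$$
-g_j(x^{k+1})\le\min\{V_k,\,M/\rho_k\}.
$$

The right side tends to zero, since Step 3 forces $\rho_k\to\infty$ or $V_k\to0$. So, if $g_j(x^*)<0$, then $\mu_j^k=0$ for all large $k\in K$. For the remaining $j$ we have $g_j(x^k)\to0$ along $K$. Thus (5b) holds along $K$.

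*Stationarity.* Steps 1 and 2 say that $\|R(x^{k+1},1,y^{k+1})\|_\infty\le\varepsilon_k$, which gives the unscaled condition. To scale it, let $z=P_X(x-v)$ and $t\in[0,1]$. By (1), $x-v-z\in N_X(z)$, and hence $z=P_X\big(z+t(x-v-z)\big)$. Nonexpansiveness gives $\|P_X(x-tv)-z\|_2\le(1-t)\|x-z\|_2$, so

$$
\|P_X(x-tv)-x\|_2\le2\,\|P_X(x-v)-x\|_2. \tag{9}
$$

Taking $x=x^k$, $v=\nabla f(x^k)+\nabla c(x^k)y^k$ and $t=1/\delta_k$ yields (5a).

Now choose $K'\subset K$ along which $(1,y^k)/\delta_k\to(\nu,y)$, with $\nu=\liminf_{k\in K}1/\delta_k$. If $\{y^k\}_{k\in K'}$ is unbounded, then $\nu=0$, so $|y_i^k|\to\infty$ along $K'$ whenever $y_i\neq0$. After finitely many indices are deleted from $K'$, (8) gives (5c). This proves the first assertion.

If $x^*$ is quasi-normal, Theorem 1(a) shows that it is KKT and that $\{y^k\}_{k\in K'}$ is bounded. Then $\nu>0$, so $\{y^k\}_{k\in K}$ is bounded. $\square$

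The eventual vanishing of inactive multipliers is a standard property of the method; see [10] and [9, Lemma 3.2]. Inequality (9) is a weak form of the known monotonicity in $t$ of the length of a projected gradient step [11, Chapter 12].

**Remark 2.** The statement in [6] has $K'=K$. Since (5c) asks for strict signs at every index, some indices may have to be discarded. Consider minimizing $x$ subject to $x^2=0$, with $X=\mathbb R$, $x^0=0$ and all tolerances zero. The run never stops, because the only feasible point is not KKT. Step 1 gives $2\rho_k|x^{k+1}|^3\le1+2M|x^{k+1}|$. Since $\rho_k\to\infty$ or $V_k=(x^{k+1})^2\to0$, the whole sequence tends to $0$. Any dual sequence satisfying (5a) then has $|\lambda^k|\to\infty$, and (5c) fails at $k=0$. The conclusions of [6] about the limit point are unaffected.

## 4 Conclusions

For (NLP), the Scaled-PAKKT condition coincides with KKT at quasi-normal feasible points, and it holds for every objective at the other feasible points. The first fact takes one convergent subsequence and the second takes one explicit choice of multipliers. Together they give the characterization (3) of [6] in full, including the abstract constraint $x\in X$ and the boundedness of dual sequences under quasi-normality.

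## References

[1] Andreani, R., Couto, K.R., Ferreira, O.P., Haeser, G.: Constraint qualifications and strong global convergence properties of an augmented Lagrangian method on Riemannian manifolds. arXiv:2306.14345 (2023)

[2] Andreani, R., Fazzio, N., Schuverdt, M.L., Secchin, L.D.: A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences. SIAM Journal on Optimization **29**(1), 743–766 (2019)

[3] Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**(5), 627–641 (2011)

[4] Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Preprint, Optimization Online (2025)

[5] Andreani, R., Haeser, G., Schuverdt, M.L., Secchin, L.D.: A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences. Preprint, Optimization Online (2024)

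[6] Andreani, R., Haeser, G., Schuverdt, M.L., Secchin, L.D., Silva, P.J.S.: On scaled stopping criteria for a safeguarded augmented Lagrangian method with theoretical guarantees. Mathematical Programming Computation **14**, 121–146 (2022). Numbering and comparisons refer to the preprint of August 26, 2020

[7] Andreani, R., Martínez, J.M., Ramos, A., Silva, P.J.S.: Strict constraint qualifications and sequential optimality conditions for constrained optimization. Mathematics of Operations Research **43**(3), 693–717 (2018)

[8] Bertsekas, D.P., Ozdaglar, A.E.: Pseudonormality and a Lagrange multiplier theory for constrained optimization. Journal of Optimization Theory and Applications **114**(2), 287–343 (2002)

[9] Birgin, E.G., De Marchi, A., Mehlitz, P.: Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697 (2026)

[10] Birgin, E.G., Martínez, J.M.: Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia (2014)

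[11] Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)

[12] Haeser, G., Santos, D.O.: A simple proof of existence of Lagrange multipliers. arXiv:2402.05335 (2024)

[13] Hestenes, M.R.: Optimization Theory: The Finite Dimensional Case. Wiley, New York (1975)

[14] McShane, E.J.: The Lagrange multiplier rule. American Mathematical Monthly **80**(8), 922–925 (1973)
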